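# Proving Model Ownership from Data Is Equivalent to Correlation-Intractable Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canetti, Goldwasser and Zamir show that ownership of a classifier can be proved unless the classifier is self-correctable. They measure accuracy under the uniform distribution. We determine what it takes to extend their result to a data distribution that is known only through samples.

Such proofs of ownership exist *if and only if* there are hash functions that are correlation intractable for blockwise functions. The lower bound already holds against a thief who merely blanks out off-distribution queries. Hence ownership from data is never statistically sound, and together with any perfectly correct public-key encryption it yields non-interactive zero knowledge for NP. We also prove that it has no black-box construction from trapdoor permutations and collision-resistant hashing combined.

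Owner-side noise removes the barrier at a sharp threshold. Suppose the owner changes a $\delta$ fraction of the labels and the judge has $N$ samples of its own. All our lower bounds hold when $\delta N=O(\log\lambda)$, where $\lambda$ is the security parameter. When $\delta N=\omega(\log\lambda)$, one-way functions suffice and soundness can be statistical.

## 1 Introduction

A classifier is valuable for its answers on real inputs, which usually form a tiny part of the input space. Its owner has examples of such inputs but may be unable to generate new ones. What does she need in order to prove that a stolen copy is hers?

Canetti, Goldwasser and Zamir [CGZ26] formalize ownership as a game. After public parameters are drawn, an *owner* marks her model and keeps a witness. A *thief* with oracle access to the marked model builds a similar one. A *judge* examines the witness and queries the suspect model. Soundness says that nobody can claim a model that was fixed independently of the parameters. Using correlation-intractable hashing, they construct a scheme in which every successful thief yields a self-corrector.

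Their definitions allow any input distribution, but their construction is analyzed under the uniform one, and its marks sit at pseudorandom strings. Suppose real inputs form a sparse set that is easy to recognize. A thief who answers 0 outside that set then erases all the marks and loses no accuracy. We call this thief the *filter*.

The natural repair is to mark real examples. But now the witness must list those examples, and a false claimant can choose a list on which an innocent model happens to give the required labels. One can try to stop him by deriving the labels from a hash of the list. This leads to our question: *is a strong hash function necessary, or could a different scheme do without one?*

It is necessary. Call a hash function $h$ *blockwise correlation intractable* if, for any fixed efficient predicates $f_1,\dots,f_n$, it is hard to find blocks $z_1,\dots,z_n$ with
$$h(z_1,\dots,z_n)=(f_1(z_1),\dots,f_n(z_n)).$$
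We prove three results.

1. **Equivalence.** Every sound scheme that survives the filter yields such a hash function. Conversely, such a hash function gives a scheme in which every successful thief yields a self-corrector, under every distribution without heavy points.
2. **Separation.** No sound scheme that survives the filter can be built in a black-box way from trapdoor permutations and collision-resistant hashing.
3. **Threshold.** These lower bounds persist when the owner may add noise $\delta$ and the judge has $N$ fresh samples, provided $\delta N=O(\log\lambda)$. They fail when $\delta N=\omega(\log\lambda)$.

The third result bears on a question of [CGZ26], who ask whether noticeable owner-side noise changes the barriers to ownership. For the barrier found here, noise helps exactly when the judge has enough data to see it.

The lower bounds need the distribution to be unknown. For uniform inputs, many marks can be generated from one short seed, and a union bound over seeds limits a false claimant.

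### 1.1 Our techniques

We view a proof of ownership as a Fiat–Shamir transform. The owner's examples are a prover's first messages, and the labels she gives them are the challenges. The innocent model maps a first message to the only challenge that a cheating prover can answer. A false proof is then a false claim of ownership.

An arbitrary scheme need not work by relabeling examples. We force it to, by choosing a distribution whose support is the graph of a random polynomial. Neither owner nor judge can find a new point of this graph, so the filter hides everything except the labels of the samples.

For the separation we give an inefficient forger that returns a random solution of the equation above, where the $f_i$ are $k$-wise independent. The reduction may know the $f_i$ and may call the forger far more than $k$ times. We show that the number of solutions barely changes under any local change to the oracle. This permits a swapping argument.

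### 1.2 Connection to Previous Works

**Watermarking and false claims.** Trigger-set watermarks were studied by Adi et al. [ABC+18]. Attacks that detect unnatural triggers, and the defense of relabeling real examples, appear in [NS19]. DAWN [SAMA21] relabels a keyed pseudorandom fraction of queries, as our noisy scheme does. False claims, and hashing as a defense against them, go back to Craver et al. [CMYY98]. They have been demonstrated for neural networks in [FNC19, LZS+23]. These works attack or repair particular schemes, whereas our lower bound covers all schemes.

**The ownership dichotomy.** Our analysis of thieves is an averaged form of the argument of [CGZ26], which classifies an input by how the thief uses the model's answer there. They use correlation intractability as a sufficient assumption. We know of no earlier result showing that ownership requires it.

**Correlation intractability.** The notion is due to Canetti, Goldreich and Halevi [CGH04], and its relation to one-wayness was studied in [HT99]. Its use for non-interactive zero knowledge comes from [CCH+19, PS19], and we reuse that argument. Blockwise functions are a special case of the product relations of Holmgren, Lombardi and Rothblum [HLR21].

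**Black-box lower bounds.** The closest separation is by Döttling and Mour [DM24]. They bound from below the number of calls to a collision-resistant hash or a one-way permutation that is needed for correlation intractability against $t$-wise independent relations. Blockwise functions are not even pairwise independent, so we need a different argument. Ours also covers trapdoor permutations. Their bound is finer in that it counts calls, while ours also depends on the key length. Adding a breaking oracle follows Simon [Sim98]. Confining a party to its samples by a sparse random support is familiar from steganography [DIRR09].

**Organization.** Section 2 gives definitions and Section 3 states the results. Section 4 proves the equivalence and the threshold, and Section 5 proves the separation. Section 6 lists open problems.

## 2 Proofs of Ownership from Data and Blockwise Hashing

Honest algorithms run in probabilistic polynomial time. Efficient adversaries are randomized circuits of size polynomial in $\lambda$. A *model* is a polynomial-size circuit $M:\{0,1\}^d\to\{0,1\}$. All requirements are imposed for every polynomial $d=d(\lambda)$.

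A distribution $D$ on $\{0,1\}^d$ is *spread* if $\eta=\max_xD(x)$ is negligible. We write $\operatorname{dist}_D(M,M')=\Pr_{x\sim D}[M(x)\ne M'(x)]$.

### 2.1 Proofs of ownership from data

**Definition 2.1 (Scheme).** A *scheme* consists of three algorithms, each given $1^\lambda$ and $1^d$.

- The setup $\mathcal G$ outputs public parameters $p$.
- The owner $\mathcal W$ receives $p$, a model $M$ and $n$ samples from $D$. She outputs a model $M'$ and a witness $w$.
- The judge $\mathcal T$ receives $p$, $w$, $N$ fresh samples from $D$ and oracle access to a suspect model. It accepts or rejects.

Here $n\ge1$ and $N\ge 0$ are polynomially bounded in $(\lambda,d)$. Both $\mathcal W$ and $\mathcal T$ may also test membership in the support of $D$. The scheme has *noise* $\delta\le1/2$ if, for every model and every spread $D$, we have $\operatorname{dist}_D(M,M')\le\delta$ except with negligible probability. The parameters $n,N,\delta$ are efficiently computable.

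The support test only strengthens the lower bounds. Our constructions do not use it.

**Definition 2.2 (Soundness).** A scheme is *sound* if, for every model $M$, spread $D$ and efficient $\mathcal A$, the judge accepts $M$ with witness $\mathcal A(p)$ with negligible probability. It is *statistically sound* if this holds for unbounded $\mathcal A$.

The adversary may depend on $M$ and $D$. Note that every model fixed before $p$ is protected. The definition in [CGZ26] names only members of the class being marked, but the version above is the one proved in their Lemma 4.2 and used in their Theorem 3.1.

We use two notions of unremovability: a weak one for the lower bounds and a strong one for the constructions.

**Definition 2.3 (Minimal scheme).** The *filtered model* equals $M'$ on the support of $D$ and equals 0 elsewhere. A scheme *survives the filter* if there is an efficient sampler of models $M_0$ with the following property. For every spread $D$ whose support has polynomial-size circuits, if $M_0$ is sampled and honestly marked, the judge accepts the filtered model except with negligible probability. A scheme is *minimal* if it is sound and survives the filter.

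The filter is an efficient black-box thief with error zero. So a sound scheme is minimal as soon as it protects one samplable class under all these distributions.

A *corrector* is a randomized oracle circuit $C$ that never queries its own input. Its *error* on $(M,D)$ is $\Pr_{x\sim D}[C^M(x)\ne M(x)]$. This is the kind of self-corrector that [CGZ26] extract from a thief.

A *thief* $\mathcal R^{M'}(p)$ outputs a deterministic oracle circuit $A$. It *$\varepsilon$-wins* if $\operatorname{dist}_D(A^{M'},M')\le\varepsilon$ and the judge rejects $A^{M'}$.

**Definition 2.4 (Universal scheme).** A minimal scheme is *$\gamma$-universal* if there is an efficient algorithm $\mathcal C$ such that the following holds for every model $M$, spread $D$, efficient thief $\mathcal R$ and $\varepsilon\ge 0$. Given $\mathcal R$ and oracle access to $M$, the algorithm $\mathcal C$ outputs a corrector of error at most $\varepsilon+\gamma$ with probability at least $\Pr[\mathcal R\ \varepsilon\text{-wins}]-\mathsf{negl}(\lambda)$.

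### 2.2 Blockwise correlation intractability

A *blockwise function* on $Z=(\{0,1\}^m)^n$ has the form $f(z)=(f_1(z_1),\dots,f_n(z_n))$, where each $f_i:\{0,1\}^m\to\{0,1\}$ is a polynomial-size circuit.

**Definition 2.5 (Blockwise hash).** A *blockwise hash* is an efficiently samplable and computable family $h:Z\to\{0,1\}^n$, indexed by $(\lambda,m)$, where $n=n(\lambda,m)$ is polynomially bounded. We require that for every polynomial $m(\lambda)$, blockwise $f$ and efficient $\mathcal A$,
$$\Pr_h\big[z\leftarrow\mathcal A(h):\ h(z)=f(z)\big]\le\mathsf{negl}(\lambda).$$

A family is *correlation intractable for functions* if it has a fixed polynomial output length $n(\lambda)$, supports every polynomial input length, and meets this requirement for every polynomial-size $f$.

## 3 Result Statements: Proofs of Ownership vs. Correlation Intractability

**Theorem 3.1 (Equivalence).** *The following are equivalent.*

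1. *There is a minimal scheme with $\delta N=O(\log\lambda)$.*
2. *There is a blockwise hash.*
3. *For every constant $\gamma>0$ there is a $\gamma$-universal scheme with $N=0$ that changes the model only on the owner's samples.*

*Moreover, such schemes exist with a number of owner samples independent of $d$ if and only if there is a family that is correlation intractable for functions.*

The following consequences have short proofs, which we give now.

**Corollary 3.2.** *Suppose there is a minimal scheme with $\delta N=O(\log\lambda)$. Then:*

- *(a) One-way functions exist.*
- *(b) The scheme is not statistically sound.*
- *(c) If perfectly correct public-key encryption exists, then NP has non-interactive zero-knowledge arguments in the common reference string model, with non-adaptive soundness and single-theorem zero knowledge.*

*Proof.* Let $h$ be the blockwise hash obtained from the scheme.

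(a) Take $m=\lambda$, and let $f_1,\dots,f_n$ be independent draws from a pairwise independent family of predicates. Let $\Phi$ map $f$, $z$ and the coins that generate $h$ to $(h,f,h(z)\oplus f(z))$. For fixed $h$ and uniform $z,z'$,
$$\Pr[h(z)\oplus f(z)=h(z')\oplus f(z')]\le\mathbb E\,2^{-|\{i:z_i\ne z_i'\}|}=2^{-n}(1+2^{-\lambda})^n.$$
By Cauchy–Schwarz, the output of $\Phi$ is statistically close to $(h,f,c)$ with $c$ uniform and independent. Inverting $\Phi$ on $(h,f,c)$ gives $z$ with $h(z)=f(z)\oplus c$. After fixing $(f,c)$ by averaging, a successful inverter contradicts Definition 2.5.

(b) An unbounded algorithm inverts $\Phi$ and thus breaks $h$. The reduction in Lemma 4.2 below applies to unbounded adversaries too, and turns this algorithm into a false claimant.

(c) We follow [CCH+19], using Blum's protocol for Hamiltonicity of a graph $\Gamma$ [Blu86]. A first message encrypts a permutation $\pi$ and each entry of $\pi(\Gamma)$. On challenge 0 the prover opens everything, and on challenge 1 it opens a Hamiltonian cycle. The reference string is $(pk,h,c)$ with $c$ uniform. The prover sends $n$ first messages $z$ and answers the challenges $h(z)\oplus c$.

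Let $b(z_i)$ be 0 if $z_i$ decrypts to some $(\pi,\pi(\Gamma))$, and 1 otherwise. If $\Gamma$ is not Hamiltonian, only the challenge $b(z_i)$ can be answered. An accepted proof therefore has $h(z)_i=b(z_i)\oplus c_i$ for all $i$. Fixing $c$ and the encryption keys makes the right side a blockwise function, which proves soundness.

In a real proof the challenges are uniform and independent of $(pk,h,z)$. So the simulator picks them first, runs the honest-verifier simulator, and sets $c$ accordingly. ∎

Part (c) is already a barrier, since non-interactive zero knowledge is not known to follow from general public-key encryption. The next theorem is unconditional. Section 5 defines its notion of a black-box construction, in which the security reduction may even use the code of the innocent model.

**Theorem 3.3 (Separation).** *There is no black-box construction of a minimal scheme with $\delta N=O(\log\lambda)$ from trapdoor permutations together with collision-resistant hash functions.*

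**Beyond logarithmic noise.** The condition on $\delta N$ cannot be relaxed.

**Theorem 3.4 (Threshold).** *Assume one-way functions exist, and let $\delta N=\omega(\log\lambda)$. For every constant $\gamma>0$ there is a statistically sound $\gamma$-universal scheme with noise $\delta$ and $N$ judge samples.*

## 4 The Equivalence

### 4.1 High-Level Overview

To hash $z$, we disguise its blocks as samples, run the owner, and output the labels she gives them. For any fixed $z$ this is an honest execution, so the judge should accept a suitable model with those labels.

An adversary, however, chooses $z$ after seeing the disguise and the owner's coins, and may find an execution that fails. The hash function therefore rehearses the trial itself. Its key holds so many independent executions that every $z$ succeeds in one of them.

In the other direction, each output bit of the hash is written on many samples and read back by majority. The majority of a fixed model's answers is a blockwise function, so soundness is immediate.

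### 4.2 From ownership to hashing

Fix a minimal scheme with $\delta N=O(\log\lambda)$ and a polynomial $m$. Put $\ell=\lambda+m$ and $d=2\ell$. Since $\delta\le1/2$, the quantity
$$\theta=\tfrac12(1-\delta)^N\ge\tfrac12\,4^{-\delta N}$$
is at least an inverse polynomial.

**Frames.** A *frame* $\sigma$ consists of the following independent objects:

- a uniform polynomial $g$ of degree at most $n+N$ over $\mathbb F_{2^\ell}$;
- the coins that sample a model $M_0$ as in Definition 2.3;
- uniform strings $u_1,\dots,u_n\in\{0,1\}^\lambda$ and $r_1,\dots,r_n\in\{0,1\}^m$.

Let $S_g=\{(a,g(a)):a\in\{0,1\}^\ell\}$, and let $D_g$ be uniform on $S_g$. The *prefix* of a point is its first $\lambda$ bits. For $z\in Z$ define
$$x_i=(a_i,g(a_i)),\qquad a_i=(u_i,\ z_i\oplus r_i).$$
Let $e=(p,\rho)$ consist of public parameters and coins for the owner. Run $\mathcal W(p,M_0,x_1,\dots,x_n;\rho)$, answering support tests according to $S_g$. Call the resulting model $M'$ and the witness $w_{\sigma,e}(z)$, and put
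$$y_{\sigma,e}(z)=(M'(x_1),\dots,M'(x_n)).$$

**The innocent model.** For a blockwise $f$, define
$$M_{\sigma,f}(x)=\begin{cases}0&\text{if }x\notin S_g,\\ f_i(v\oplus r_i)&\text{if }x=((u_i,v),g(u_i,v)),\text{ for the least such }i,\\ M_0(x)&\text{otherwise.}\end{cases}$$
This model has polynomial size and does not depend on $p$. Its distance from $M_0$ under $D_g$ is at most $n2^{-\lambda}$.

**The rehearsal.** Run the judge on $p$ and $w_{\sigma,e}(z)$, with fresh coins, fresh samples from $D_g$, and the support test for $S_g$. Answer a model query $x$ as follows:

- with 0, if $x\notin S_g$;
- with $y_{\sigma,e}(z)_i$, if $x=x_i$;
- with $M_0(x)$, if $x\in S_g$ and its prefix is not among the $u_i$.

Reject on any other query, and also reject if the $u_i$ are not distinct. Let $\alpha_{\sigma,e}(z)$ be the acceptance probability. The rehearsal is efficient and does not involve $f$.

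**Lemma 4.1.**

- *(a) If $y_{\sigma,e}(z)=f(z)$, then under $D_g$ the judge accepts $M_{\sigma,f}$ with witness $w_{\sigma,e}(z)$ with probability at least $\alpha_{\sigma,e}(z)$.*
- *(b) There is a negligible $\nu$ such that $\Pr_{\sigma,e}[\alpha_{\sigma,e}(z)<\theta]\le\nu$ for every $z$.*

*Proof.* For (a), every answer given in an accepting rehearsal agrees with $M_{\sigma,f}$.

For (b), fix $z$. Given $g$ and $M_0$, the points $x_i$ are independent samples from $D_g$. So we have an honest execution, whose distribution does not depend on $z$. Consider the real trial of the filtered model, using the same judge samples and coins as the rehearsal. Let $\mathsf{Bad}$ be the event that one of the following occurs:

1. The real trial rejects, or $\operatorname{dist}_{D_g}(M_0,M')>\delta$.
2. Two of the $n+N$ samples have the same prefix.
3. In the real trial, the judge queries a point of $S_g$ that is not one of these samples.

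The first event has negligible probability by Definitions 2.1 and 2.3. The bound is uniform in $g$, because the definitions apply to the sequence of worst choices. The second has probability at most $(n+N)^22^{-\lambda}$.

For the third, consider an imaginary execution of the owner and the judge in which $S_g$ is replaced by the set of $n+N$ samples, both in the support test and in the filter. This execution depends on $g$ only through the samples. Since $g$ is $(n+N+1)$-wise independent, each of its queries is a new point of $S_g$ with probability at most $2^{-\ell}$. Unless that happens, the imaginary and real executions coincide. Hence $\Pr[\mathsf{Bad}]$ is negligible.

By Markov's inequality, except with probability $\nu=\Pr[\mathsf{Bad}]/\theta$ over $(\sigma,e)$, the conditional probability of $\mathsf{Bad}$ is below $\theta$. Fix such a pair. Then $\operatorname{dist}_{D_g}(M_0,M')\le\delta$, so $M'$ agrees with $M_0$ on all the judge's samples with probability at least $2\theta$. When this holds and $\mathsf{Bad}$ does not, the rehearsal gives the same answers as the real trial and accepts. Thus $\alpha_{\sigma,e}(z)\ge\theta$. ∎

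**The hash function.** Let $J=nm+\lambda$. A key consists of $J$ independent pairs $(\sigma_j,e_j)$, each with $\lceil8J/\theta^2\rceil$ independent random tapes for the rehearsal. We abbreviate the subscript $(\sigma_j,e_j)$ to $j$. Let $\hat\alpha_j(z)$ be the fraction of the tapes on which the $j$th rehearsal accepts. Define
$$h(z)=y_j(z)\quad\text{for the first }j\text{ with }\hat\alpha_j(z)\ge\theta/2,$$
and let $h(z)=0^n$ if there is no such $j$.

**Lemma 4.2.** *This family is a blockwise hash.*

*Proof.* Fix $z$. By Lemma 4.1(b), for large $\lambda$ the probability that $\alpha_j(z)<\theta$ for all $j$ is at most $2^{-J}$. By Hoeffding's inequality, the probability that $|\hat\alpha_j(z)-\alpha_j(z)|>\theta/4$ for some $j$ is at most $2J\exp(-J)$. Take a union bound over the $2^{nm}$ inputs. For all but a negligible fraction of keys, every $z$ has an index $j$ with
$$h(z)=y_j(z)\quad\text{and}\quad\alpha_j(z)\ge\theta/4.$$

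Suppose $\mathcal A$ finds $z$ with $h(z)=f(z)$ with non-negligible probability $\beta$. Then for some $j$, with probability at least $(\beta-\mathsf{negl})/J$, its output satisfies $y_j(z)=f(z)$ and $\alpha_j(z)\ge\theta/4$. Fix a value $\sigma$ of $\sigma_j$ that preserves this probability. This fixes a model $M_{\sigma,f}$ and a distribution $D_g$.

A false claimant receives $p$ and uses it as the public parameters in $e_j$. He samples the rest of the key, runs $\mathcal A$, and outputs $w_j(z)$. By Lemma 4.1(a), the judge accepts with probability at least $(\beta-\mathsf{negl})\theta/(4J)$. This contradicts soundness. ∎

### 4.3 From hashing to ownership

Put $\xi=\gamma/5$. Let $A$ be an oracle circuit and $B$ a Boolean function. Write $A_b(x)$ for the output of $A$ on $x$ when its oracle is $B$ with the value at $x$ replaced by $b$. For $x\sim D$ and a uniform bit $b$, define
$$\mathrm{err}(A,B)=\Pr[A^B(x)\ne B(x)],\qquad\mathrm{agr}(A,B)=\Pr[A_b(x)=b].$$

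**Lemma 4.3.** *The corrector $x\mapsto A_b(x)$, with $b$ uniform, has error $\mathrm{err}(A,B)+\mathrm{agr}(A,B)-\frac12$ on $(B,D)$.*

*Proof.* Let $a=\mathrm{err}(A,B)$ and $a'=\Pr[A_{1-B(x)}(x)\ne B(x)]$. The error is $(a+a')/2$, and $\mathrm{agr}(A,B)=(1-a+a')/2$. ∎

**Lemma 4.4.** *Fix $B$, $p$ and the coins of an efficient thief $\mathcal R$, and let $A=\mathcal R^B(p)$. Let $X$ consist of polynomially many independent samples from a spread $D$. Except with negligible probability, uniformly in the fixed objects, the samples are distinct and every $B'$ that equals $B$ outside $X$ satisfies:*

1. *$\mathcal R^{B'}(p)=A$.*
2. *$A^{B'}(x)=A_{B'(x)}(x)$ for all $x\in X$, where the right side is defined using $B$.*
3. *Replacing $B$ by $B'$ changes each of $\mathrm{err}$ and $\mathrm{agr}$ by at most $\xi$.*

*Proof.* Let $k$ be the number of samples, and let $q$ bound the number of queries of $\mathcal R$ and of $A$. The run $\mathcal R^B(p)$ queries $X$ with probability at most $qk\eta$. This gives item 1.

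Let $V(x)$ consist of $x$ and the queries made by $A_0(x)$ and $A_1(x)$. The probability that some sample lies in $V(x)$ for another sample $x$ is at most $k^2(2q+1)\eta$. This gives distinctness and item 2.

Finally, the set $\{x:V(x)\cap X\ne\emptyset\}$ has expected mass at most $k(2q+1)\eta$. Markov's inequality gives item 3. ∎

**The scheme.** Let $t\ge\lambda/\xi^2$ be odd, with $t=O(\lambda)$. The setup publishes a blockwise hash $h$ with block length $m=t(d+1)$. Let $n$ be its number of blocks.

The owner takes $nt$ samples $x_{ij}$ and uniform bits $c_{ij}$. She forms the blocks $z_i=(x_{ij},c_{ij})_{j\le t}$ and sets
$$M'(x_{ij})=c_{ij}\oplus h(z)_i,$$
using the first occurrence if a sample repeats. Elsewhere $M'=M$. The witness is $z$.

The judge accepts a suspect model $M''$ if, for every $i$,
$$\operatorname{Maj}_{j\le t}\big(M''(x_{ij})\oplus c_{ij}\big)=h(z)_i.$$

**Lemma 4.5.** *This scheme is $\gamma$-universal.*

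*Proof.* For a fixed model $M''$, the left side of the test is a polynomial-size function of $z_i$. Soundness therefore follows from Definition 2.5. The samples lie in the support of $D$ and are distinct except with negligible probability, so the scheme survives the filter. It changes a set of mass at most $nt\eta$.

The algorithm $\mathcal C$ samples $p$, computes $A=\mathcal R^M(p)$, and outputs the corrector of Lemma 4.3. Couple this run with the real game, and apply Lemma 4.4 with $B=M$ and $B'=M'$. Outside a negligible event, the real thief outputs the same $A$, and if it $\varepsilon$-wins then $\mathrm{err}(A,M)\le\varepsilon+\xi$.

Suppose $\mathrm{agr}(A,M)\ge\frac12+\xi$. For fixed $i$ and a fixed bit $b$, the pairs $(x_{ij},c_{ij}\oplus b)$ are independent samples with uniform labels, and they are independent of $A$. So, except with probability $\exp(-2\lambda)$, most $j$ satisfy $A_{c_{ij}\oplus b}(x_{ij})=c_{ij}\oplus b$. By a union bound this holds for all $i$ and both values of $b$, in particular for $b=h(z)_i$. By item 2 of Lemma 4.4, the judge then accepts.

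Thus, outside a negligible event, a win also implies $\mathrm{agr}(A,M)<\frac12+\xi$. By Lemma 4.3 the corrector then has error at most $\varepsilon+2\xi$. ∎

*Proof of Theorem 3.1.* Lemma 4.2 gives (1)⇒(2), and Lemma 4.5 gives (2)⇒(3). The implication (3)⇒(1) is immediate.

Suppose the number of owner samples does not depend on $d$. Then the output length in Lemma 4.2 does not depend on $m$. The map $v\mapsto h(v,\dots,v)$ is correlation intractable for functions, as one sees by taking $f_i$ to be the $i$th output bit of the target function. Conversely, a family that is correlation intractable for functions is a blockwise hash with $n=n(\lambda)$. The scheme above then uses $nt$ samples, independently of $d$. ∎

### 4.4 Beyond Logarithmic Noise

We prove Theorem 3.4. Replace $\delta$ by the largest power of two that is at most $\min(\delta,\xi)$. We still have $\delta N=\omega(\log\lambda)$, and in particular $\delta$ is at least an inverse polynomial. Put $t=\lfloor\delta N/2\rfloor$.

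**The scheme.** The setup publishes a $4\lambda$-wise independent function $\varphi:\{0,1\}^d\to\{0,1\}$. The witness is a key $w\in\{0,1\}^\lambda$ for a pseudorandom function. This function *flags* each input with probability $\delta$ and also assigns it a bit $c_w(x)$. The model $M'$ outputs $\varphi(x)\oplus c_w(x)$ on flagged inputs and $M(x)$ elsewhere.

The judge takes its first $t$ flagged samples, and rejects if there are fewer. It accepts if the suspect model outputs $\varphi(x)\oplus c_w(x)$ on at least $(\frac12+\xi)t$ of them.

*Proof of Theorem 3.4.* **Soundness.** Fix $M$ and $D$, and put
$$\mu_w=\sum_{x\text{ flagged by }w}D(x)(-1)^{M(x)+c_w(x)+\varphi(x)}.$$
Khintchine's inequality gives $\mathbb E_\varphi\,\mu_w^{4\lambda}\le(4\lambda\eta)^{2\lambda}$. Hence $\Pr[|\mu_w|>\xi\delta/4]\le2^{-2\lambda}$ for large $\lambda$. Except with probability $2^{-\lambda}$, every key therefore has $|\mu_w|\le\xi\delta/4$.

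Now consider any key. If it flags mass less than $\delta/4$, the judge finds $t$ flagged samples with probability $\exp(-\Omega(\delta N))$. Otherwise each flagged sample passes the test with probability at most $\frac12+\frac\xi2$, and the judge accepts with probability at most $\exp(-\xi^2t/2)$. Both bounds are negligible.

**Noise and the filter.** Suppose first that the function is truly random. Then $\operatorname{dist}_D(M,M')$ has mean $\delta/2$ and variance at most $\eta$. Except with negligible probability, it is at most $2\delta/3$ and the judge finds $t$ flagged samples.

A distinguisher can count flagged samples and estimate the distance to within $\delta/10$. The samples it needs can be fixed as advice. So with the pseudorandom function the noise is at most $\delta$, and the scheme survives the filter.

**Universality.** We claim that the event
$$\text{the judge rejects}\quad\text{and}\quad\mathrm{agr}(A,M')>\tfrac12+4\xi$$
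has negligible probability. A distinguisher can run the game and estimate $\mathrm{agr}$ to within $\xi/2$. It therefore suffices to prove the claim for a truly random function, with $3\xi$ in place of $4\xi$.

Draw a marked model $B$ and the judge's samples $X$. Obtain $M'$ from $B$ by redrawing the flags and bits on $X$. This gives the correct joint distribution. By Lemma 4.4, outside a negligible event, $A=\mathcal R^B(p)$ and $\mathrm{agr}(A,B)\ge\mathrm{agr}(A,M')-\xi$.

The samples, their new flags and their new labels are independent of $(A,B)$. So the tests $A_b(x)=b$ on flagged samples $x$ with labels $b$ succeed independently, each with probability $\mathrm{agr}(A,B)$. By item 2 of Lemma 4.4, these are the judge's tests. If $\mathrm{agr}(A,B)>\frac12+2\xi$, Hoeffding's inequality shows that the judge accepts except with negligible probability. This proves the claim.

The algorithm $\mathcal C$ samples $p$ and $w$, simulates $M'$ from its oracle $M$, and runs the thief. It outputs the corrector of Lemma 4.3 for $(A,M')$. Each query to $M'$ is simulated by a query to $M$ at the same point, so this circuit never queries its input. When the thief $\varepsilon$-wins, outside a negligible event the error on $M$ is at most $\varepsilon+4\xi+\delta\le\varepsilon+\gamma$. ∎

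## 5 The Black-Box Separation

### 5.1 The setting

The oracle $O$ has independent levels $O_\kappa$. Level $\kappa$ consists of:

- a random function $H:\{0,1\}^{3\kappa}\to\{0,1\}^\kappa$, whose first $\kappa$ input bits may serve as a hash key;
- a random permutation $K$ of $\{0,1\}^\kappa$, mapping secret keys to public keys;
- a random permutation $P(pk,\cdot)$ of $\{0,1\}^\kappa$ for each $pk$;
- the inversion map $I(sk,v)=P(K(sk),\cdot)^{-1}(v)$.

A *challenge* is a uniform pair $\chi=(pk^*,v^*)$. Together with $O$, it determines $sk^*$ and $x^*$ by $K(sk^*)=pk^*$ and $P(pk^*,x^*)=v^*$.

**Definition 5.1.** A *black-box construction* is a scheme whose algorithms and models may query $O$, with two properties.

1. For almost every $O$, it has noise $\delta$ and survives the filter.
2. For every model $M$ and spread $D$ there is an efficient oracle algorithm $\mathsf{Red}$ as follows. For every $O$ and every function $\mathcal A$ that violates soundness for $(M,D)$ relative to $O$, the algorithm $\mathsf{Red}^{O,\mathcal A}(1^\kappa,\chi)$ outputs $x^*$ or a collision of $H$ with non-negligible probability.

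The reduction may depend arbitrarily on the descriptions of $M$ and $D$, but not on $O$ or $\mathcal A$. This includes fully black-box constructions in the sense of [RTV04].

### 5.2 Solutions are evenly spread

From now on $m=\lambda$ and $\tau=2^{-\lambda/4}$. Let $U$ be the uniform measure on $Z$.

**Lemma 5.2.** *Let $k$ be even and polynomially bounded. Let $f_1,\dots,f_n$ be independent draws from a $k$-wise independent family of predicates. For any fixed $y:Z\to\{0,1\}^n$ and $E\subseteq Z$, put*
$$X_E=2^n\,U(\{z\in E:y(z)=f(z)\}).$$
*For all large $\lambda$, independently of $y$ and $E$, we have $\Pr_f[\,|X_E-U(E)|>\tau\,]\le2^{-k}$.*

*Proof.* Let $Y(z)=2^n\,\mathbf 1[y(z)=f(z)]$, which has mean 1. For independent uniform $z^1,\dots,z^k$,
$$\mathbb E_f(X_E-U(E))^k\le\mathbb E_{z^1,\dots,z^k}\Big|\mathbb E_f\prod_{j=1}^k(Y(z^j)-1)\Big|.$$
Call $(i,j)$ a *repeat* if $z_i^j=z_i^{j'}$ for some $j'<j$. Let $r$ be the number of repeats. Joining each repeat to its first occurrence gives a graph on $\{1,\dots,k\}$ with at most $r$ edges.

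If $r<k/2$, this graph has an isolated vertex $j$. Then $Y(z^j)$ is independent of the other factors, and the inner expectation vanishes.

In general, the product of any subset of the $Y(z^j)$ has expectation at most $2^r$. So the inner expectation has absolute value at most $2^{k+r}$. The probability of at least $r$ repeats is at most $\binom{kn}{r}(k2^{-\lambda})^r\le(k^2n2^{-\lambda})^r$. The $k$th moment is therefore at most
$$2^k\sum_{r\ge k/2}(2k^2n2^{-\lambda})^r\le2(8k^2n2^{-\lambda})^{k/2}.$$
Markov's inequality bounds the required probability by $2(8k^2n2^{-\lambda/2})^{k/2}\le2^{-k}$. ∎

### 5.3 The forger

Suppose a black-box construction with $\delta N=O(\log\lambda)$ exists. Lemma 4.1 does not use soundness, so it holds relative to almost every $O$. By dominated convergence and averaging, we can fix one frame $\sigma$ for each $\lambda$ such that
$$\Pr_{O,\,e,\,z\sim U}[\alpha_e^O(z)<\theta]=o(1).\tag{1}$$
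We now omit $\sigma$ from subscripts. Let the polynomial $s=s(\lambda)\ge\lambda$ bound both $|e|$ and the time needed to compute $y_e^O(z)$ and $w_e^O(z)$. This computation reaches only levels $\kappa\le s$. Write
$$\mathrm{Sol}_e(O)=\{z:y_e^O(z)=f(z)\}.$$

A *neighbor* of $O$ at level $\kappa$ is obtained by resetting one value of $H$, swapping two values of $K$, or swapping two values of one permutation $P(pk,\cdot)$. The map $I$ is updated accordingly. We count $O$ as its own neighbor.

Given $O$ and a challenge at level $\kappa$, a *break* is any of the following at that level:

- two distinct $H$-queries with the same answer;
- a $K$-query or an $I$-query with key $sk^*$;
- the query $P(pk^*,x^*)$.

Call $O$ *$\lambda$-good* for $f$ if the following conditions hold for every $e$.

**(G1)** Every neighbor $O'$ at a level $\kappa\le s$ satisfies $|2^nU(\mathrm{Sol}_e(O'))-1|\le\tau$.

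**(G2)** With $y=y_e^O$, we have $|X_E-U(E)|\le\tau$ for each of these sets $E$:

- the set $\{z:\alpha_e^O(z)<\theta\}$;
- for each $\kappa\le s$, each challenge at level $\kappa$, and each set $V$ of at most one query to $O_\kappa$, the set of $z$ such that $V$ together with the queries of $y_e^O(z)$ contains a break.

For fixed $O$ these are $2^{O(s)}$ conditions, each of the form treated in Lemma 5.2. Take $k$ to be a sufficiently large even multiple of $s$. Let each $f_i$ be one output bit of a random polynomial of degree less than $k$ over $\mathbb F_{2^\lambda}$. By a union bound and averaging, we can fix a polynomial-size $f$ for each large $\lambda$ such that
$$\Pr_O[O\text{ is not }\lambda\text{-good}]\le2^{-\lambda}.\tag{2}$$
For a $\lambda$-good oracle and any set $E$ in (G2),
$$\Pr_{z\in\mathrm{Sol}_e(O)}[z\in E]\le\frac{U(E)+\tau}{1-\tau}\le U(E)+3\tau.\tag{3}$$

We have now fixed $M_{\sigma,f}$ and $D_g$ independently of $O$. They determine the reduction $\mathsf{Red}$.

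Given $O$, define a random table $\mathsf{Forge}$ with independent entries. On input $(1^\lambda,p)$, it draws uniform coins $\rho$ and a uniform $z\in\mathrm{Sol}_{(p,\rho)}(O)$, and returns $(\rho,z)$. It returns $\bot$ if there is no solution. The false claimant is
$$\mathcal A(1^\lambda,p)=w^O_{(p,\rho)}(z).$$

**Lemma 5.3.** *For almost every $(O,\mathsf{Forge})$, the function $\mathcal A$ violates soundness for $(M_{\sigma,f},D_g)$.*

*Proof.* Let $\beta_\lambda$ be the probability over $p$ that $\mathsf{Forge}$ returns $\bot$ or a pair with $\alpha_e^O(z)<\theta$. By (1), (2) and (3), $\mathbb E\beta_\lambda\to0$. Fatou's lemma gives $\liminf\beta_\lambda=0$ almost surely. By Lemma 4.1(a), the judge then accepts with probability at least $\theta/2$ for infinitely many $\lambda$. ∎

### 5.4 The forger does not break the primitives

Convert $\mathsf{Red}$ into an algorithm $\mathcal B$ that calls $\mathsf{Forge}$ directly and never repeats a call. After each answer $(\rho,z)$, it computes $y_e^O(z)$ and $w_e^O(z)$. We call this computation the *replay*, and we call all other queries to $O$ *free*. At the end, $\mathcal B$ checks the reduction's output by free queries. So whenever $\mathsf{Red}$ succeeds, the queries of $\mathcal B$ contain a break.

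Fix a large $\kappa$. Let $Q=\mathsf{poly}(\kappa)$ bound the total number of queries and calls, with room for one extra replay. Let $\Lambda=\{\lambda:s(\lambda)\ge\kappa\}$, and let $\mathsf{Good}$ be the event that $O$ is $\lambda$-good for all $\lambda\in\Lambda$.

Since $\min\Lambda\ge\kappa^{\Omega(1)}$, both $\Pr[\neg\mathsf{Good}]$ and $\tau^*=\max_{\lambda\in\Lambda}\tau(\lambda)$ are negligible in $\kappa$. For $\lambda\notin\Lambda$, the distribution of the forger's answer does not depend on $O_\kappa$, and the replay does not query $O_\kappa$.

**Lemma 5.4.** *Consider any algorithm that makes at most $Q$ queries and calls, never repeats a call, and replays every answer. The probability that $\mathsf{Good}$ holds and its first break is completed by a free query is at most $2Q^2/(2^\kappa-Q)$.*

*Proof.* Fix the challenge, the algorithm's coins and all levels other than $O_\kappa$. Fix a transcript $\pi$ that ends just before a free query $q$. Let $L(O)$ be the probability of $\pi$ given $O$, over the choice of $\mathsf{Forge}$.

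Suppose $O$ satisfies $\mathsf{Good}$ and $L(O)>0$. Let $O'$ be a level-$\kappa$ neighbor that agrees with the oracle answers in $\pi$. Every $z$ returned in $\pi$ was replayed, so it remains a solution under $O'$. Thus $L(O)$ and $L(O')$ differ only in the factors $1/|\mathrm{Sol}_e|$ of calls with $\lambda\in\Lambda$. By (G1),
$$L(O)\le\Big(\frac{1+\tau^*}{1-\tau^*}\Big)^QL(O')\le2L(O').\tag{4}$$

Let $\Omega$ be the set of oracles satisfying $\mathsf{Good}$ and $L(O)>0$ for which $\pi$ contains no break and $q$ completes one. To each $O\in\Omega$ we assign at least $2^\kappa-Q$ neighbors that agree with $\pi$, in such a way that each oracle is assigned at most $Q$ times. There are three cases.

1. **$q$ is $H(x)$.** The point $x$ is new. Reset $H(x)$ to any value. Its original value is one of at most $Q$ earlier answers, so each resulting oracle comes from at most $Q$ members of $\Omega$.

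2. **$q$ is a $K$-query or an $I$-query with key $sk$.** Then $sk=sk^*$, and no query in $\pi$ uses this key. Swap $K(sk)$ with $K(sk')$, for any secret key $sk'$ unused in $\pi$. The resulting oracle determines $sk'$ as the preimage of $pk^*$, and hence determines $O$.

3. **$q$ is $P(pk^*,x)$.** Then $x=x^*$. Swap this value with any $P(pk^*,x')$ not queried in $\pi$. No $I$-query in $\pi$ uses $sk^*$, so all answers are preserved. The resulting oracle determines $x'$ as the preimage of $v^*$, and hence determines $O$.

The level $O_\kappa$ is uniform on a finite set. Double counting with (4) gives
$$\Pr[\pi\text{ occurs and }O\in\Omega]\le\frac{2Q}{2^\kappa-Q}\Pr[\pi\text{ occurs}].$$
For each $j\le Q$, the transcripts ending just before the $j$th free query are disjoint events. Summing over them and over $j$ proves the lemma. ∎

**Lemma 5.5.** *The probability that $\mathsf{Good}$ holds and the first break of $\mathcal B$ is completed during a replay is negligible.*

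*Proof.* Consider the $j$th call, which we may assume has $\lambda\in\Lambda$. Condition on an oracle satisfying $\mathsf{Good}$, on the challenge, on an earlier transcript without a break, and on $\rho$. Let $E$ be the set of $z$ whose replay would complete a break.

A break involves at most two queries, so a new break involves at most one earlier query. Hence $E$ is a union of at most $Q+1$ sets from (G2). By (3), the forger's answer lies in $E$ with probability at most $(Q+1)(U(E)+3\tau^*)$.

Let $\mathcal B_j$ run $\mathcal B$ until the $j$th call. In place of that call, it draws $\rho$ and $z$ uniformly, computes $y_e^O(z)$ by free queries, and stops. Under the same conditioning, this computation completes a break with probability exactly $U(E)$. So Lemma 5.4, applied to $\mathcal B_j$, bounds the expectation of $U(E)$ on the event that $\mathsf{Good}$ holds and no earlier break occurred.

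Summing over $j$, the required probability is at most
$$Q(Q+1)\Big(\frac{2Q^2}{2^\kappa-Q}+3\tau^*\Big),$$
which is negligible. ∎

*Proof of Theorem 3.3.* By Lemmas 5.4 and 5.5 and the bound on $\Pr[\neg\mathsf{Good}]$, the success probability of $\mathsf{Red}$, averaged over $(O,\mathsf{Forge})$, is at most a negligible $\nu(\kappa)$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $(O,\mathsf{Forge})$ it is at most $\kappa^2\nu(\kappa)$ for all large $\kappa$. By Lemma 5.3, almost every such pair also gives a successful false claimant. This contradicts Definition 5.1. ∎

The construction in Section 4.3 and its soundness proof are black-box. So Theorem 3.3 also separates blockwise hashing, and correlation intractability for functions, from these two primitives.

## 6 Discussion and Open Problems

The reduction of [CGZ26] from thieves to self-correctors extends to every spread distribution. When the distribution is known only through samples and $\delta N=O(\log\lambda)$, this extension needs exactly blockwise correlation intractability. Two questions remain.

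**Models of bounded size.** Our lower bounds use soundness for innocent models of every polynomial size, and the model we construct can be larger than the scheme. If a size bound is fixed first, Section 4.3 needs a hash only for circuits of bounded size, which is available from learning with errors [PS19]. We do not know whether correlation intractability is necessary in that regime.

**Many samples.** An owner whose sample count is independent of the dimension yields correlation intractability for all efficient functions. For a general owner we obtain only the blockwise form. Is the blockwise form strictly weaker?
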